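\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{{\bf Bounded zero bias couplings via local Stein inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random variable $Y$ with mean zero and variance $\sigma^2$ can be
coupled to within $2r+4b$ of its zero biased version as soon as
\[
\big|\E[Yf(Y)]-\sigma^2\E[f'(Y)]\big| \le
b\sigma^2\,\E\Big[\sup_{|u|\le r}|f''(Y+u)|\Big]
\]
for all sufficiently smooth $f$. Up to a factor of six the condition
is also necessary. It follows that the positivity required by the
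usual constructions of zero bias couplings can be dropped. We obtain
exact bounded couplings for locally dependent sums, for permutation
statistics with locally determined increments, and for Hoeffding's
statistic $\sum_i a_{i\pi(i)}$ with an arbitrary real matrix. In the
last case the bound is an absolute multiple of $\max|a_{ij}|$, on
every conjugacy class and under every Ewens distribution.
\end{abstract}

\section{Introduction}
The couplings of Stein's method were designed for distributional
approximation, but beginning with \cite{cha07} they have also served
as a source of concentration inequalities. Bounded size bias
couplings were put to this use by \cite{gg11} and \cite{ab15}, and
bounded zero bias couplings by \cite{gi14}. Following \cite{gr97},
when $Y$ has mean zero and variance $\sigma^2\in(0,\infty)$ we write
$Y^*$ for a variable with the $Y$-zero biased distribution. This is
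the absolutely continuous law determined by
\begin{equation}\label{zb}
\E[Yf(Y)]=\sigma^2\E[f'(Y^*)]\quad\mbox{for all Lipschitz $f$.}
\end{equation}
A coupling with $|Y^*-Y|\le c$ gives, with no further work, tail
bounds in terms of the true variance, a Berry--Esseen bound and
Cram\'er type moderate deviations.

We ask which random variables have such a coupling. The supply of
examples has been limited by the available constructions. Those of
\cite{gr97} need independent summands, or an exchangeable pair with
exactly linear regression. For a general Stein coupling,
\citet[Section 5]{cr10} represent the law of $Y^*$ by means of a
measure that may be signed, and \cite{gol22} obtains a zero bias
coupling when the weight defining this measure is non-negative. In
other cases the zero bias coupling has been replaced by something
else. \cite{gol05} handles local dependence by size biasing, and
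comments on the apparently narrower scope of zero biasing.
\cite{wir17,wir22} treats the Ewens distribution by approximate zero
bias couplings, whose remainder terms enter the resulting bounds.

We show that these restrictions come from the constructions alone. A
bounded zero bias coupling exists if and only if the error in Stein's
identity is controlled by the size of $f''$ near $Y$. An estimate of
this kind is what a Taylor expansion ordinarily produces, and it is
indifferent to signs.

Our main application is to the statistic $\sum_i a_{i\pi(i)}$ of
\cite{hoe51}. For non-uniform $\pi$, the couplings used by
\cite{gi14} require a symmetric matrix and a permutation without
fixed points. We allow any matrix and any cycle type, and also the
Ewens distribution with any parameter.

Section \ref{sec:main} contains the characterization, Theorem
\ref{thm:main}, and its first consequences. Permutation statistics
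are treated in Section \ref{sec:perm}, and Theorem \ref{thm:main} is
proved in Section \ref{sec:proof}.

\section{Main Result}\label{sec:main}
Let ${\cal F}$ be the class of differentiable functions on
$\mathbb{R}$ whose derivative is bounded and Lipschitz. For
$f\in{\cal F}$ and $r>0$, let $\|f''\|_{y,r}$ denote the Lipschitz
constant of $f'$ on $[y-r,y+r]$.

\begin{theorem}\label{thm:main}
Suppose $\E[Y]=0$ and $\mbox{\rm Var}(Y)=\sigma^2\in(0,\infty)$.

(a). Let $b,r>0$ be such that, for all convex $f\in{\cal F}$,
\begin{equation}\label{one}
\E[Yf(Y)]-\sigma^2\E[f'(Y)]\le b\sigma^2\,\E\|f''\|_{Y,r}.
\end{equation}
Then there is a zero bias coupling with $Y^*-Y\le 2r+4b$. If for all
convex $f\in{\cal F}$
\begin{equation}\label{two}
\big|\E[Yf(Y)]-\sigma^2\E[f'(Y)]\big|\le b\sigma^2\,\E\|f''\|_{Y,r},
\end{equation}
then there is one with $|Y^*-Y|\le 2r+4b$.

(b). Conversely, a coupling with $Y^*-Y\le c$ for some $c>0$ implies
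\eqref{one}, and one with $|Y^*-Y|\le c$ implies \eqref{two}, in both
cases with $b=r=c$.
\end{theorem}

Thus the best coupling bound and the infimum of $2r+4b$ over
admissible pairs $(b,r)$ agree to within a factor of six. Nothing is
assumed about the size of $\sigma$ relative to $b$ and $r$.

\begin{remark}\label{rem:cons}
We record what the coupling provides. Let $|Y^*-Y|\le c$ and let $Y$
be bounded, as it is in our applications. Theorem 2.1 of \cite{gi14}
gives
\begin{align}
\PP(Y\ge t)&\le\exp\left(-\frac{t^2}{2(\sigma^2+ct)}\right),
&&t\ge0,\label{bern}\\
\PP(Y\ge t)&\le\exp\left(-\frac tc\Big(\log t-\log\log t-
\frac{\sigma^2}{c}\Big)\right),&&t>e,\label{tlogt}
\end{align}
and likewise for $-Y$. By Theorem 5.1 of \cite{cgs11}, the
distribution function of $Y/\sigma$ is within $2.03c/\sigma$ of the
standard normal one, $\Phi$. By \cite{cfs13},
\[
\frac{\PP(Y\ge x\sigma)}{1-\Phi(x)}=1+O(1)(1+x^3)\frac c\sigma
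\quad\mbox{for $0\le x\le(\sigma/c)^{1/3}$,}
\]
where $O(1)$ is bounded by an absolute constant.
\end{remark}

The theorem is most easily applied in the following form. The case
$R=1$ of its hypothesis is the definition of a bounded zero bias
coupling, and the point is that $R$ may take both signs.

\begin{corollary}\label{cor:signed}
Let $Y$ be as in Theorem \ref{thm:main}, and suppose that for some
variable $V$ and some integrable $R$,
\begin{equation}\label{signed}
\E[Yf(Y)]=\sigma^2\E[Rf'(V)]\quad\mbox{for all $f\in{\cal F}$.}
\end{equation}
If there exists $Y''=_dY$, independent of $R$, with $|V-Y''|\le r$
for some $r>0$, then $Y$ has a zero bias coupling with
\[
|Y^*-Y|\le(2+4\E|R|)\,r.
\]
\end{corollary}

\pf Taking $f(y)=y$ gives $\E[R]=1$, so that
$\E[f'(Y)]=\E[Rf'(Y'')]$. The left side of \eqref{two} therefore equals
\[
\sigma^2\big|\E[R(f'(V)-f'(Y''))]\big|\le
\sigma^2r\,\E\big[|R|\,\|f''\|_{Y'',r}\big]
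=\sigma^2r\,\E|R|\;\E\|f''\|_{Y,r},
\]
and \eqref{two} holds with $b=r\E|R|$. \bbox

\cite{cr10} call $(Y,Y',G)$ a Stein coupling when
\begin{equation}\label{stein}
\E[Yf(Y)]=\E[G(f(Y')-f(Y))].
\end{equation}
Put $D=Y'-Y$ and let $U$ be uniform on $[0,1]$ and independent of the
other variables. Then \eqref{signed} holds with $R=GD/\sigma^2$ and
$V=Y+UD$. Hence, if $Y''=_dY$ is independent of $GD$ and lies within
$r$ of both $Y$ and $Y'$, there is a coupling with
\begin{equation}\label{recipe}
|Y^*-Y|\le\left(2+\frac{4\E|GD|}{\sigma^2}\right)r.
\end{equation}
Auxiliary variables like $Y''$ are familiar from normal
approximation, see \cite{bkr89} and \cite{cr10}. What is new in
\eqref{recipe} is that they yield an exact coupling without the
condition $GD\ge0$ of \cite{gol22}.

As a first illustration we consider local dependence. A graph on
$\{1,\ldots,n\}$ is a dependency graph for $X_1,\ldots,X_n$ if any two
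disjoint vertex sets with no edge between them index independent
families.

\begin{corollary}\label{cor:dep}
Let $X_1,\ldots,X_n$ have mean zero, satisfy $|X_i|\le B$, and have a
dependency graph with all degrees at most $m-1$. If $Y=\sum_iX_i$ has
variance $\sigma^2>0$, then there is a zero bias coupling with
\[
|Y^*-Y|\le\frac{24m^2B}{\sigma^2}\sum_{i=1}^n\E[X_i^2].
\]
\end{corollary}

\pf Let $N_i$ consist of $i$ and its neighbors, and set
$T_i=\sum_{j\in N_i}X_j$ and $Y_{ij}=\sum_{k\notin N_i\cup N_j}X_k$.
Since $X_i$ is independent of $Y-T_i$,
\[
\E[Yf(Y)]=\sum_i\sum_{j\in N_i}\E[X_iX_jf'(Y-UT_i)]
\quad\mbox{and}\quad\sigma^2=\sum_i\sum_{j\in N_i}\E[X_iX_j].
\]
The variable $Y_{ij}$ is independent of $X_iX_j$ and lies within $2mB$
of both $Y-UT_i$ and $Y$. Replacing each of these by $Y_{ij}$ gives
\[
\big|\E[X_iX_jf'(Y-UT_i)]-\E[X_iX_j]\E[f'(Y)]\big|
\le4mB\,\E|X_iX_j|\;\E\|f''\|_{Y_{ij},2mB}.
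\]
Now $\|f''\|_{Y_{ij},2mB}\le\|f''\|_{Y,4mB}$, and
$\sigma^2\le\sum_i\sum_{j\in N_i}\E|X_iX_j|\le\kappa\sigma^2$ for
$\kappa=m\sum_i\E[X_i^2]/\sigma^2$. So \eqref{two} holds with $r=4mB$
and $b=\kappa r$, and $2r+4b\le6\kappa r$. \bbox

For such sums, tail bounds and moderate deviations are already
available by direct arguments, see \cite{jan04} and \cite{rai07}. The
contribution of Corollary \ref{cor:dep} is the coupling.

\section{Permutation statistics}\label{sec:perm}
We begin with general functions of a uniform permutation, and then
turn to Hoeffding's statistic under distributions constant on cycle
type. Throughout, $Y$ is centered and its variance $\sigma^2$ is
assumed positive. No other assumption on the variance is made, and
all the bounds of Remark \ref{rem:cons} hold with the values of $c$
given below.

\subsection{Functions of a uniform permutation}
Let $\tau$ be uniform on the symmetric group $S_n$. A cylinder of size
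$k$ is a set
\[
C=\{\tau:\tau(i_1)=j_1,\ldots,\tau(i_k)=j_k\},
\]
where the $i_l$ are distinct and the $j_l$ are distinct. We call a
function on $S_n$ {\em $q$-determined} if $S_n$ can be partitioned into
cylinders of size at most $q$ on each of which it is constant. This is
so whenever the function can be computed by adaptively looking up at
most $q$ values of $\tau$ or $\tau^{-1}$. For a transposition $s$ write
$\Delta_sh(\tau)=h(\tau s)-h(\tau)$.

\begin{theorem}\label{thm:local}
Let $Y=h(\tau)$ have mean zero, and let $q\ge1$. If for every
transposition $s$ the function $\Delta_sh$ is $q$-determined and
$|\Delta_sh|\le B$, then $Y$ has a zero bias coupling bounded by
$c=30q^2B$.
\end{theorem}

We need two standard tools. The first is the switching construction
used by \cite{bol84} and \cite{gol05}.

\begin{lemma}\label{lem:switch}
Given a partition of $S_n$ into cylinders, there are uniform
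permutations $\tau$ and $\tau''$ such that $\tau''$ is independent of
the cell containing $\tau$. When that cell is $C$ as above, $\tau$ is
obtained from $\tau''$ by at most $k$ transpositions, and the two agree
outside $\{i_1,\ldots,i_k\}$ and at most $k$ further positions.
\end{lemma}

\pf Choose a cell $C$ with probability $|C|/n!$ and, independently, a
uniform $\tau''$. For $l=1,\ldots,k$ in turn, exchange the entry in
position $i_l$ with the entry $j_l$ if they differ, and call the result
$\tau$. Step $l$ is an $(n-l+1)$-to-one map from the cylinder given by
the first $l-1$ constraints onto the one given by the first $l$, so
$\tau$ is uniform on $C$. Only the positions $i_l$ and
$(\tau'')^{-1}(j_l)$ can be altered. \bbox

The second concerns the operator $L=-\sum_s\Delta_s$, the sum being
over all transpositions. Since $\tau s$ is uniform and $s^2$ is the
identity,
\begin{equation}\label{parts}
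-\E[\phi\,\Delta_sh]=\tfrac12\E[\Delta_s\phi\,\Delta_sh]
\quad\mbox{for all $\phi,h:S_n\to\mathbb{R}$.}
\end{equation}
Hence $L$ is self adjoint and non-negative, and its kernel consists of
the constants. Let ${\cal V}_k$ be the span of the indicators of
cylinders of size at most $k$.

\begin{lemma}\label{lem:spec}
The nonzero eigenvalues of $L$ are at least $n$. The space ${\cal V}_k$
is invariant under $L$, and the eigenvalues of $L$ on it are at most
$kn$.
\end{lemma}

\pf The first claim is the spectral gap for random transpositions,
see \cite{ds81}. For the second, fix distinct $j_1,\ldots,j_m$ with
$m\le k$, and consider the functions of
$x=(\tau^{-1}(j_1),\ldots,\tau^{-1}(j_m))$. Replacing $\tau$ by
$\tau s$ applies $s$ to the coordinates of $x$, so these functions
form an invariant subspace. On it, the transpositions exchanging $x_l$
with a point not in $x$ contribute $(n-m+1)(I-P_l)$ to $L$, where $P_l$
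is conditional expectation given the other coordinates. Each exchange
of two coordinates contributes an operator of norm at most 2. The norm
of $L$ on the subspace is thus at most $m(n-m+1)+m(m-1)=mn$, and these
subspaces span ${\cal V}_k$. \bbox

\noindent{\it Proof of Theorem \ref{thm:local}:} By hypothesis
$Lh\in{\cal V}_q$. The orthogonal complement of ${\cal V}_q$ is
invariant and $L$ is injective on it, so $h\in{\cal V}_q$. By
\eqref{parts} and Lemma \ref{lem:spec}, for a uniformly chosen
transposition $s$ independent of $\tau$,
\begin{equation}\label{energy}
\E[(\Delta_sh)^2]=\frac{2\E[hLh]}{\binom n2}\le\frac{4q\sigma^2}{n-1}.
\end{equation}

We build a Stein coupling by revealing the values of $\tau$ in random
order, in the spirit of the covariance identity of \cite{cha08} for
independent variables. For an ordering $u_1,\ldots,u_n$ of the
positions, let $H_k$ be the subgroup fixing each of $u_1,\ldots,u_k$,
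and let $h_k(\tau)$ be the average of $h(\tau\gamma)$ over
$\gamma\in H_k$. Then $h_0=0$ and $h_{n-1}=h$. With
$s_{kj}=(u_k\;u_j)$, the group $H_{k-1}$ is the disjoint union of $H_k$
and the cosets $s_{kj}H_k$, $j>k$, and so
\[
h_k-h_{k-1}=-\frac1{n-k+1}\sum_{j>k}\Delta_{s_{kj}}h_k.
\]
Summing over $k$ and applying \eqref{parts} with $\phi=f\circ h$,
\begin{equation}\label{cov}
\E[Yf(Y)]=\sum_{k=1}^{n-1}\frac1{2(n-k+1)}\sum_{j>k}
\E\big[\Delta_{s_{kj}}h_k\;\Delta_{s_{kj}}(f\circ h)\big].
\end{equation}

Independently of $\tau$, choose the ordering uniformly, then $K$
uniformly in $\{1,\ldots,n-1\}$, $J$ uniformly in $\{K+1,\ldots,n\}$
and $\gamma$ uniformly in $H_K$. Denote all these choices by $\xi$, and
set $s=s_{KJ}$ and $s'=\gamma^{-1}s\gamma$. As
$h(\tau s\gamma)-h(\tau\gamma)=\Delta_{s'}h(\tau\gamma)$, identity
\eqref{cov} is \eqref{stein} with
\[
Y'=h(\tau s),\quad D=\Delta_sh(\tau)\quad\mbox{and}\quad
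G=\frac{(n-1)(n-K)}{2(n-K+1)}\,\Delta_{s'}h(\tau\gamma).
\]
Both $s$ and $s'=(u_K\;\gamma^{-1}(u_J))$ are uniform transpositions,
and each of $\tau$ and $\tau\gamma$ is uniform and independent of
$\xi$. The Cauchy--Schwarz inequality and \eqref{energy} give
$\E|GD|\le2q\sigma^2$.

Given $\xi$, both $G$ and $D$ are $q$-determined functions of $\tau$,
since translates of cylinders are cylinders. Intersecting cells shows
that $GD$ is $2q$-determined. Lemma \ref{lem:switch}, applied
conditionally on $\xi$, yields a uniform $\tau''$ independent of $GD$
for which $Y''=h(\tau'')$ is within $(2q+1)B$ of $Y$ and $Y'$. The
bound \eqref{recipe} is then at most $(2+8q)(2q+1)B\le30q^2B$. \bbox

\begin{remark}
Bounded increments alone do not suffice, even for $h\in{\cal V}_2$.
For even $n$ let $H$ count the $i\le n/2$ with $\tau(i)\le n/2$. Then
$(H-n/4)^2/n$ has increments at most one and bounded variance, and
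converges in law to a multiple of $\chi^2_1$. The tail of this limit
violates \eqref{tlogt} for every fixed $c$.
\end{remark}

\subsection{Hoeffding's statistic for an arbitrary cycle type}
For a real matrix $A=(a_{ij})_{1\le i,j\le n}$ and a random permutation
$\pi$, let
\begin{equation}\label{hoeff}
Y=\sum_{i=1}^na_{i\pi(i)}-\mu\quad\mbox{and}\quad
\|a\|=\min_{\alpha,\beta\in\mathbb{R}^n}\max_{i,j}
|a_{ij}-\alpha_i-\beta_j|,
\end{equation}
where $\mu$ is the mean of the sum. Neither $Y$ nor $\|a\|$ changes when
constants are subtracted from the rows or columns of $A$.

\begin{theorem}\label{thm:class}
Let $\pi$ be uniform on any conjugacy class of $S_n$. More generally,
let its distribution be constant on cycle type, with non-random numbers
of fixed points and of two cycles. Then for every $A$, the variable $Y$
of \eqref{hoeff} has a zero bias coupling bounded by $c=250\|a\|$.
\end{theorem}

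\pf We may assume $\max|a_{ij}|=\|a\|$. Suppose first that $\pi$ is
uniform on the class of $\pi_0$, and write $\pi=\tau\pi_0\tau^{-1}$ with
$\tau$ uniform. Then $Y=h(\tau)$, where $h=h_A-\mu$ and
\[
h_A(\tau)=\sum_{x=1}^na_{\tau(x),\tau(\pi_0(x))}.
\]
As $A$ varies, the functions $h_A$ form a subspace ${\cal H}$ of
${\cal V}_2$ that contains the constants. Each function
$\tau\mapsto h_A(s\tau)$ lies in ${\cal H}$, and
$\sum_sh_A(\tau s)=\sum_sh_A(s\tau)$ because conjugation by $\tau$
permutes the transpositions. Hence ${\cal H}$ is invariant under $L$.
By Lemma \ref{lem:spec}, the eigenvalues of $L$ on the mean zero
functions in ${\cal H}$ lie in $[n,2n]$.

As in \cite{cha05}, we solve a Poisson equation: let $g\in{\cal H}$ have
mean zero and satisfy $Lg=h$. For an independent uniform transposition
$s$, identity \eqref{parts} gives \eqref{stein} with $Y'=h(\tau s)$ and
$G=\frac12\binom n2\Delta_sg(\tau)$. By the Cauchy--Schwarz inequality,
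and since $x+2/x\le3$ on $[1,2]$,
\[
\E|GD|\le\sqrt{\E[gLg]\,\E[hLh]}
\le\frac{2n\E[hL^{-1}h]+n^{-1}\E[hLh]}{2\sqrt2}
\le\frac{3\sigma^2}{2\sqrt2}.
\]

Given $s=(u\;v)$, since $g$ and $h$ lie in ${\cal H}$, the product $GD$
depends only on the values of $\tau$ on
\[
\Lambda=\{\pi_0^{-1}(u),u,\pi_0(u),\pi_0^{-1}(v),v,\pi_0(v)\}.
\]
Apply Lemma \ref{lem:switch}, given $s$, to the partition by these
values. The resulting $\tau''$ is independent of $GD$, and agrees with
both $\tau$ and $\tau s$ outside $\Lambda\cup\Lambda'$, where
$|\Lambda'|\le6$. The term of $h_A$ indexed by $x$ can differ only if
$x$ lies in $\Lambda\cup\pi_0^{-1}\Lambda$, which has at most 8
elements, or in $\Lambda'\cup\pi_0^{-1}\Lambda'$, which has at most 12.
So $Y''=h(\tau'')$ is within $40\|a\|$ of $Y$ and $Y'$, and
\eqref{recipe} gives the bound $40(2+3\sqrt2)\|a\|\le250\|a\|$.

In the general case the law of $\pi$ is a mixture of uniform laws on
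classes. The expectation of the term of $h_A$ indexed by $x$, or of its
product with the term indexed by $y$, depends on the indices only
through the coincidences among $x,\pi_0(x),y,\pi_0(y)$. The number of
pairs $(x,y)$ with given coincidences is determined by $n$ and the
numbers of fixed points and two cycles of $\pi_0$. Hence $\mu$ and
$\sigma^2$ are the same on all the classes involved, and by \eqref{zb}
the mixture of their zero bias couplings is a zero bias coupling for
$Y$. \bbox

\begin{remark}
For symmetric $A$ and no fixed points, \cite{gi14} use explicit
couplings with the smaller constants 24 and 40, for a related norm of
$A$. These rest on $h$ being an eigenfunction of $L$, which makes $GD$
non-negative. Theorem \ref{thm:class} covers cases where $h$ is not an
eigenfunction, such as the length of a random tour with asymmetric
distances. Some condition on the cycle counts is needed. If $A$ is the
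identity matrix, and $\pi$ is equally likely to be the identity or a
uniform $n$ cycle, then $Y=\pm n/2$ while $Y^*$ is uniform on
$[-n/2,n/2]$.
\end{remark}

\begin{remark}
Theorem \ref{thm:local} also applies on conjugacy classes. Let
$\pi=\tau\pi_0\tau^{-1}$ and consider
\[
\sum_{i=1}^{n-w+1}\phi_i(\pi(i),\ldots,\pi(i+w-1)),
\qquad0\le\phi_i\le1.
\]
Replacing $\tau$ by $\tau s$ changes $\pi$ in at most four places. The
values of $\tau$ on $\Lambda$ reveal these places, together with the old
and new values of $\pi$ there. The affected windows involve at most
$8(w-1)$ other values of $\pi$, each found by two look ups. So we may
take $q=16w$ and $B=4w$, and the centered sum has a zero bias coupling
bounded by an absolute multiple of $w^3$ on every class. Descents, peaks
and consecutive pattern counts are of this form. For their asymptotic
normality on conjugacy classes see \cite{kl20} and \cite{fk23}.
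\end{remark}

\subsection{Hoeffding's statistic under the Ewens distribution}
The Ewens distribution with parameter $\theta>0$ gives $\pi$ probability
proportional to $\theta^{\#(\pi)}$, where $\#(\pi)$ is the number of
cycles. It is constant on cycle type, but its numbers of fixed points
and two cycles are random.

\begin{theorem}\label{thm:ewens}
Let $n\ge3$ and let $\pi$ have the Ewens distribution. For every
$\theta>0$ and every $A$, the variable $Y$ of \eqref{hoeff} has a zero
bias coupling bounded by $c=420\|a\|$.
\end{theorem}

\pf Put $N=n-1+\theta$ and $M=N(N-1)$, and let $w_{ik}$ equal $\theta$
if $i=k$ and $1$ otherwise. Let $\pi^{(i)}$ be obtained by deleting $i$
from its cycle. The map $\pi\mapsto(\pi^{(i)},\pi(i))$ is a bijection,
and $\#(\pi)=\#(\pi^{(i)})+{\bf 1}(\pi(i)=i)$. Hence $\pi^{(i)}$ has the
Ewens distribution and is independent of $\pi(i)$, and
$\PP(\pi(i)=k)=w_{ik}/N$. The same statements hold with $\pi^{-1}(i)$ in
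place of $\pi(i)$. Deleting twice gives, for $i\ne j$ and $k\ne l$,
\begin{equation}\label{twopoint}
\PP(\pi(i)=k,\pi(j)=l)=
\frac{w_{ik}w_{jl}+(\theta-1){\bf 1}(k=j,\,l=i)}{M}.
\end{equation}

Subtract from $A$ the row and column constants minimizing
$\sum w_{ij}(a_{ij}-\alpha_i-\beta_j)^2$. The matrix $(w_{ij}a_{ij})$
then has zero row and column sums, so $a_{i\pi(i)}$ and
$a_{\pi^{-1}(i)i}$ have mean zero. Let
\[
d=\sum_ia_{ii}^2,\quad p=\sum_{i\ne j}a_{ij}^2
\quad\mbox{and}\quad p'=\sum_{i\ne j}a_{ij}a_{ji}.
\]
The zero sums give
$\sum_{i\ne j,\,k\ne l}w_{ik}a_{ik}w_{jl}a_{jl}=\theta^2d+p$. Using
\eqref{twopoint}, and then $|p'|\le p$ and $N-|\theta-1|\ge n-2$,
\begin{equation}\label{ewensvar}
\sigma^2=\frac{\theta d+p}N+\frac{\theta^2d+p+(\theta-1)p'}M
\ge\frac{\theta d}N+\frac{(n-2)p}M.
\end{equation}

Now define
\[
X_i=\tfrac12\big(a_{i\pi(i)}+a_{\pi^{-1}(i)i}\big),\quad
Z_i=a_{\pi^{-1}(i)\pi(i)}\quad\mbox{and}\quad T_i=2X_i-Z_i.
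\]
Then $Y=\sum_iX_i$, and $Y-T_i=\sum_{j\ne i}a_{j\pi^{(i)}(j)}$ depends
only on $\pi^{(i)}$. Since
$\sum_{k\ne i}a_{ik}=\sum_{j\ne i}a_{ji}=-\theta a_{ii}$, formula
\eqref{twopoint} yields
\[
\sum_i\E[a_{\pi^{-1}(i)i}\,a_{i\pi(i)}]
=\frac{\theta d}N+\frac{\theta^2d+(\theta-1)p'}M.
\]
Therefore, by \eqref{ewensvar},
\[
2\sum_i\E[X_i^2]=\frac{2\theta d+p}N+\frac{\theta^2d+(\theta-1)p'}M
\le\sigma^2+\frac{\theta d}N\le2\sigma^2.
\]
Similarly, as $n-1\le2(N-1)$,
\[
\sum_i\E[Z_i^2]=\sum_j\E[a_{j\pi^2(j)}^2]
=\Big(\frac\theta N+\frac{(n-1)\theta}M\Big)d+\frac{(n-2)p}M
\le3\sigma^2.
\]
It follows that $\sum_i\E[T_i^2]\le(2+\sqrt3)^2\sigma^2$.

Let $I$ be uniform on $\{1,\ldots,n\}$. Given $I$, let $\rho,J,J'$ be
independent, with $\rho$ an Ewens permutation of the other $n-1$ points,
and with each of $J,J'$ equal to $j$ with probability $w_{Ij}/N$. Form
$\pi$ and $\pi'$ by inserting $I$ into $\rho$ so that $\pi(J)=I$ and
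$\pi'(J')=I$, and compute $Y'$ and $T_I'$ from $\pi'$. Given $I$, both
permutations have the Ewens distribution, and $\pi'$ is independent of
$\pi(I)$ and, separately, of $\pi^{-1}(I)$. Thus $\E[X_If(Y')]=0$, and
\eqref{stein} holds with $G=-nX_I$. Here $D=T_I'-T_I$ is a difference of
two variables that are independent and identically distributed given
$(I,\rho)$, so $\E[D^2]\le2\E[T_I^2]$ and
\[
\E|GD|\le\Big(2\sum_i\E[X_i^2]\sum_i\E[T_i^2]\Big)^{1/2}
\le\sqrt2(2+\sqrt3)\sigma^2\le5.3\,\sigma^2.
\]

It remains to construct $Y''$. Condition on $(I,J,J')$ and let
$\Lambda=\{I,J,J'\}$. Then $GD$ is determined by the values of $\rho$ on
$\Lambda\setminus\{I\}$. Delete these points from $\rho$ one at a time.
What remains is an Ewens permutation $\rho_0$, independent of the
successors that the points had when they were deleted. These successors
determine $\rho$ on $\Lambda\setminus\{I\}$. Indeed, if $j$ and then
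$j'$ are deleted, $\rho(j')$ equals $j$ when $\rho^{(j)}(j')=\rho(j)$,
and equals $\rho^{(j)}(j')$ otherwise.

Insert the points of $\Lambda$ into $\rho_0$ afresh, using independent
choices, to obtain an Ewens permutation $\pi''$ that is independent of
$GD$. Deleting $\Lambda$ from either $\pi$ or $\pi''$ leaves $\rho_0$,
so the two agree outside
$\Lambda\cup\pi^{-1}\Lambda\cup(\pi'')^{-1}\Lambda$, a set of at most
nine points. The same is true of $\pi'$ and $\pi''$. Hence the statistic
$Y''$ computed from $\pi''$ is within $18\|a\|$ of $Y$ and $Y'$, and
\eqref{recipe} gives the bound $18(2+21.2)\|a\|\le420\|a\|$. \bbox

\begin{remark}
For symmetric $A$ and $n\ge6$, with $K=\max|a_{ij}-\mu/n|$,
\cite{wir22} proves
\[
\PP(Y\ge t)\le\exp\left(-\frac{t(t-2B_1)}{2(\sigma^2+B_2+20Kt)}\right),
\]
where $B_1$ and $B_2$ come from the remainder of an approximate
coupling. The general estimate given there is $B_1\le(6n+4.8\theta)K$,
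which exceeds the largest possible value of $Y$. It is reduced to
constant order in $n$ under an additional negative correlation
hypothesis. Theorem \ref{thm:ewens} and \eqref{bern} give
\[
\PP(Y\ge t)\le\exp\left(-\frac{t^2}{2(\sigma^2+420\|a\|t)}\right)
\]
for all $A$ and $\theta$, where $\|a\|\le K$. At the price of a larger
numerical constant, the terms $B_1$ and $B_2$, the symmetry assumption
and the correlation hypothesis are all removed.
\end{remark}

\section{Proof of Main Result}\label{sec:proof}
\noindent{\it Proof of Theorem \ref{thm:main}:}
Part (a). Put $\ell=r+2b$ and $c=2\ell$. As for size biasing in
\cite{ab15}, the existence of a bounded coupling is a question of
stochastic order. We show that \eqref{one} implies
\begin{equation}\label{order}
\PP(Y^*>x+c)\le\PP(Y>x)\quad\mbox{for all $x\in\mathbb{R}$.}
\end{equation}

Suppose first that
\begin{equation}\label{far}
x<0\quad\mbox{and}\quad|x|\min(c,|x|)\ge\sigma^2.
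\end{equation}
In this range \eqref{one} is not needed. The function
$g(y)=\min(y,x+c)-\min(0,x+c)$ is nondecreasing and vanishes at zero, so
$yg(y)\ge0$ for all $y$. Also $g(x)=-\min(c,|x|)$, so $yg(y)\ge\sigma^2$
for $y\le x$. By \eqref{zb},
\[
\sigma^2\PP(Y^*\le x+c)=\E[Yg(Y)]\ge\sigma^2\PP(Y\le x),
\]
which is \eqref{order}.

Now suppose that \eqref{far} fails. Let $z=x+r$ and $t=z+\ell$, so that
$t\le x+c$. Writing $u=u(y)=(y-z)_+/\ell$, define
\[
f(y)=\ell(u-1+e^{-u})\quad\mbox{and}\quad
\psi(y)=f(y)-(y-t)_+=\ell\big(e^{-u}-(1-u)_+\big).
\]
Then $f'(y)=1-e^{-u}$, so $f$ is convex and belongs to ${\cal F}$.
Applying \eqref{zb} to $(y-t)_+$ and \eqref{one} to $f$,
\begin{equation}\label{key}
\PP(Y^*>t)=\frac{\E[Yf(Y)]-\E[Y\psi(Y)]}{\sigma^2}
\le\E\left[f'(Y)+b\|f''\|_{Y,r}-\frac{Y\psi(Y)}{\sigma^2}\right].
\end{equation}
For $y>z$ the derivative $f'(y)$ falls short of one by $e^{-u}$. We show
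that each of the other two terms uses at most half of this amount.

The function $f''$ vanishes to the left of $z$ and equals $e^{-u}/\ell$
to its right. Hence $b\|f''\|_{y,r}$ is zero for $y\le x$, and is at
most $b/\ell\le1/2$ for $x<y\le z$. For $y>z$, using
$e^{r/\ell}\le\ell/(\ell-r)$,
\begin{equation}\label{half1}
b\|f''\|_{y,r}\le\frac b\ell\,e^{r/\ell}e^{-u}
\le\frac b{\ell-r}\,e^{-u}=\frac12e^{-u}.
\end{equation}

Next, since $e^{-u}\ge(1-u)_+\ge(1-u)_+e^{-u}$,
\[
0\le\psi(y)\le e^{-u}\min\big(\ell,(y-z)_+\big).
\]
Thus $-y\psi(y)$ can be positive only if $z<y<0$. In that case
$x<z<0$, and as \eqref{far} fails,
\[
|y|\min(\ell,y-z)\le\min\Big(\ell|x|,\frac{x^2}4\Big)
\le\frac12|x|\min(c,|x|)<\frac{\sigma^2}2.
\]
So for all $y$,
\begin{equation}\label{half2}
-\frac{y\psi(y)}{\sigma^2}\le\frac12e^{-u}\,{\bf 1}(y>z).
\end{equation}
The integrand on the right of \eqref{key} is therefore zero when
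$Y\le x$, at most $1/2$ when $x<Y\le z$, and, by \eqref{half1} and
\eqref{half2}, at most one when $Y>z$. Hence
$\PP(Y^*>x+c)\le\PP(Y^*>t)\le\PP(Y>x)$, which completes the proof of
\eqref{order}.

Let $Q$ and $Q^*$ be the quantile functions of $Y$ and $Y^*$. By
\eqref{order} we have $Q^*\le Q+c$, so for $U$ uniform on $(0,1)$ the
pair $(Q(U),Q^*(U))$ is a coupling with $Y^*-Y\le c$. If \eqref{two}
holds, then applying it to the convex function $f(-y)$ shows that $-Y$
also satisfies \eqref{one}. Since $(-Y)^*=_d-Y^*$, inequality
\eqref{order} for $-Y$ says that $Y$ is stochastically smaller than
$Y^*+c$. Hence also $Q\le Q^*+c$, and the same coupling satisfies
$|Y^*-Y|\le c$.

Part (b). By \eqref{zb}, the left side of \eqref{one} equals
$\sigma^2\E[f'(Y^*)-f'(Y)]$. If $Y^*-Y\le c$ and $f$ is convex, then
\[
f'(Y^*)-f'(Y)\le f'(Y+c)-f'(Y)\le c\|f''\|_{Y,c}.
\]
If $|Y^*-Y|\le c$, then $|f'(Y^*)-f'(Y)|\le c\|f''\|_{Y,c}$ for every
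$f\in{\cal F}$. Taking expectations gives \eqref{one} and \eqref{two},
respectively. \bbox

\end{document}
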